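# Contextual Stochastic Bilevel Optimization with Nonsmooth Sample Losses: Tight Bounds for Limited-Memory Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully first-order methods solve contextual stochastic bilevel optimization (CSBO) with $\widetilde{\mathcal O}(\epsilon^{-4})$ samples when every lower-level sample loss is smooth. Newsvendor, quantile and hinge losses have kinks, although their expectations can be smooth. We show that the rate does not extend to such losses. In our model the conditional expectation is smooth and strongly convex, and each sample contains a weakly convex Lipschitz term shifted by a Lipschitz function of the upper-level variable. Consider algorithms that query samples through a local oracle and hold at most $c\epsilon^{-2}$ of them at a time. With unrestricted upper-level dimension and lower-level dimension $d_y$, their optimal complexity is $\Theta(\min\{\sqrt{d_y}\,\epsilon^{-5},\epsilon^{-6}\})$. Under order-$p$ smoothness of the expectation it is $\Theta(\min\{\sqrt{d_y}\,\epsilon^{-4-1/p},\epsilon^{-4-2/p}\})$. A fully first-order method attains these bounds for every context distribution. In high dimension, the $\Omega(\epsilon^{-6})$ bound persists when the upper-level variable enters only through a proximal term, as in meta-learning.

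## 1 Introduction

Contextual stochastic bilevel optimization (Hu et al., 2023) is the problem

$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)],\qquad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)].\tag{1}$$

Anonymous (2027) finds an $\epsilon$-stationary point of $F$ with $\widetilde{\mathcal O}(\epsilon^{-4})$ samples, using gradients only. That method evaluates each sample at nearby points and subtracts the results, so that most of the noise cancels. Its analysis requires every sample $g(\cdot,\cdot;\eta,\xi)$ to have a Lipschitz gradient and a Lipschitz Hessian.

The method never computes a Hessian, and the hypergradient depends on $g$ only through its conditional expectation. It is therefore natural to ask whether smoothness of this expectation suffices. The question matters for inventory management, one of the applications listed in that paper. A regularized newsvendor with order quantity $y$ and demand $r$ has the loss

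$$g(x,y;\eta,\xi)=\tfrac12y^2+\tfrac12|y-r(x;\eta,\xi)|.\tag{2}$$

Its second derivative in $y$ equals $1$ almost surely, whereas that of its expectation is $1$ plus the density of the demand. Sample Hessians are thus biased, and differences of gradients are the natural substitute.

We determine how much of the $\epsilon^{-4}$ rate survives. Let $p\ge1$ be the order of smoothness in Assumption 2.1 below, where $p=1$ is the standard case, and put

$$\mathcal N_p(d_y,\epsilon):=\epsilon^{-4}\min\{\sqrt{d_y}\,\epsilon^{-1/p},\ \epsilon^{-2/p}\}.$$

Our results are the following.

- A fully first-order multilevel method solves (1) with $\mathcal O(\mathcal N_p)$ samples and gradients under Assumptions 2.1 and 2.2 (Theorem 3.1). The bound has no logarithmic factor and does not depend on $d_x$.
- For every $d_y$ and $p$, and large $d_x$, any randomized algorithm holding at most $c\epsilon^{-2}$ samples at a time needs $\Omega(\mathcal N_p)$ samples (Theorem 3.2). For $p=1$, the newsvendor (2) with Lipschitz demand already needs $\Omega(\epsilon^{-5})$.
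- In high dimension, $\Omega(\epsilon^{-6})$ samples are needed even if the loss does not depend on $x$ apart from a proximal term, and even if $c\epsilon^{-4}$ samples may be held (Theorem 3.3).

### 1.1 Related Work

For smooth samples, the $\widetilde{\mathcal O}(\epsilon^{-4})$ rate was first obtained with Hessians by Hu et al. (2023). Both that work and Anonymous (2027) use multilevel Monte Carlo (Giles, 2008), as we do.

Without contexts, and with only a variance bound on the gradients, Kwon et al. (2024) gave an $\mathcal O(\epsilon^{-6})$ bound, and Chen et al. (2026) obtained $\widetilde{\mathcal O}(\epsilon^{-4-2/p})$. Gu et al. (2026) proved an $\Omega(\epsilon^{-6})$ lower bound. Pan & Yang (2026) established the complexity $\Theta(\epsilon^{-4-2/p})$, with hard instances in which $d_y=1$; see also Wu et al. (2026).

These lower bounds are the closest to ours. The constructions of Gu et al. and of Pan & Yang reveal information through rare events with large importance weights. Their sample gradients are unbounded as $\epsilon\to0$, so they do not cover losses such as (2). We reach the same exponents with uniformly bounded noise, strongly convex samples, and repeated adaptive queries to each sample. We also show that, in our class, these exponents occur only when $d_y\gtrsim\epsilon^{-2/p}$.

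Several ingredients come from earlier work.

- Chain constructions and the radial map go back to Carmon et al. (2020).
- Isolating the current link of a chain comes from Arjevani et al. (2023). Gu et al. (2026) and Pan & Yang (2026) place this link in the lower level.
- Peng et al. (2026) hide directions in weakly biased signs.
- Projected finite differences appear in Yang et al. (2023) and, for order $p$, in Pan & Yang (2026).
- In one dimension, the variance $1/\delta$ of a common-random-number difference across a jump is classical (Glasserman & Yao, 1992). So are nonparametric rates for quantile sensitivities (Liu & Hong, 2009).

The main new step is to realize a hard chain through the kinks of convex samples, at the optimal cost in each dimension $d_y$.

### 1.2 Preliminaries and Notation

Norms are Euclidean or operator norms. Subscripts $1$ and $2$ on $\nabla$ refer to $x$ and $y$, and $D^j$ is the $j$-th derivative. We write $\bar f,\bar g$ for expectations conditional on $\xi$, and $d:=d_y$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. It is $\ell$-weakly convex if adding $\frac\ell2\|\cdot\|^2$ makes it convex. The projection onto the ball with center $a$ and radius $b$ is $\Pi_{a,b}$.

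Constants $c,C$ and those in $\mathcal O(\cdot)$ never depend on $\epsilon$ or on a dimension. They depend on $(\ell,p)$ in the upper bound and only on $p$ in the lower bounds. Sample functions are assumed measurable and integrable.

## 2 Algorithms

### 2.1 Assumptions and Aims

Fix $\ell\ge1$ and an integer $p\ge1$.

**Assumption 2.1.** The following hold for all $\eta$ and $\xi$.

(i) $f$ is $\ell$-Lipschitz and $\ell$-smooth in $(x,y)$, and $F(0)-\inf F\le\ell$.

(ii) $\bar g$ is twice continuously differentiable, $\ell$-smooth, and $\ell^{-1}$-strongly convex in $y$. The blocks $\nabla^2_{12}\bar g$ and $\nabla^2_{22}\bar g$ are $\ell$-Lipschitz in $(x,y)$, and $D_y^p\nabla\bar g$ is $\ell$-Lipschitz in $y$.

(iii) The samples have the form
$$g(x,y;\eta,\xi)=s(x,y;\eta,\xi)+h\big(y-r(x;\eta,\xi);\eta,\xi\big).$$
Here $s$ is $\ell$-smooth, $\nabla s$ has conditional variance at most $\ell^2$, $h$ is $\ell$-Lipschitz and $\ell$-weakly convex, and $r$ is continuously differentiable and $\ell$-Lipschitz.

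**Assumption 2.2.** For each $(x,\xi)$, a point $y^0$ with $\|y^0-y^\star(x;\xi)\|\le\ell$ is available.

The setting of Anonymous (2027) is contained in the case $h=0$, $p=1$.

An algorithm may draw contexts, and it may draw conditional samples from any context it has seen. Samples are observed only through oracle calls. A call specifies a held sample and a point $(x,y)$, and returns the values and gradients of $f$ and $g$. At a kink, the least-norm subgradient of $h$ is used.

The algorithm has **memory $S$** if it holds at most $S$ conditional samples at any time. A discarded sample cannot be queried again, but all replies are remembered and computation is unrestricted. Both algorithms of Anonymous (2027) have memory one. So does every method in the model of Arjevani et al. (2023), which evaluates each fresh sample at several points.

The aim is an **$\epsilon$-stationary** output $\hat x$, meaning $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

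### 2.2 The Basic Estimator

Let $c_0,\dots,c_p$ solve the Vandermonde system $\sum_jc_jj^i=\mathbf 1\{i=1\}$ for $0\le i\le p$. For fixed $(x,\xi)$ and $\delta\in(0,1]$, define

$$\mathcal D(y,v;\eta):=\frac1\delta\sum_{j=0}^pc_j\nabla g(x,y+j\delta v;\eta,\xi),\qquad \sigma^2(\delta):=\min\Big\{\frac{\sqrt d}{\delta},\frac1{\delta^2}\Big\}\ge1.$$

The blocks $\mathcal D_1$ and $\mathcal D_2$ approximate $\nabla^2_{12}\bar g\,v$ and $\nabla^2_{22}\bar g\,v$.

**Algorithm 1** (level-$n$ estimator $G_n(x,\xi)$). Every update and every summand uses a fresh $\eta\sim\mathbb P_{\eta|\xi}$.

1. Set $\delta=\delta_n:=2^{-n/p}$, $M_n:=\lceil4^n\sigma^2(\delta_n)\rceil$, $y=y^0$ and $v=0$.
2. For $t=0,\dots,M_n-1$, set $y\leftarrow\Pi_{y^0,\ell}\big[y-\frac{2\ell}{t+2}\nabla_2g(x,y;\eta,\xi)\big]$.
3. For $t=0,\dots,M_n-1$, set $v\leftarrow\Pi_{0,\ell^2}\big[v-\frac{2\ell}{t+2}\big(\nabla_2f(x,y;\eta,\xi)+\mathcal D_2(y,v;\eta)\big)\big]$.
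4. Return the average of $M_n$ copies of $\nabla_1f(x,y;\eta,\xi)+\mathcal D_1(y,v;\eta)$.

### 2.3 The Multilevel Algorithm

Running the finest level on every context would be wasteful, so we telescope over levels. Put $G_{-1}:=0$, and let $L_F=\mathcal O(1)$ be a smoothness constant of $F$.

**Algorithm 2** (inputs $K$ and $N$; start at $x_1=0$). For $t=1,\dots,K$:

1. For $n=0,\dots,N$, average $G_n(x_t,\xi)-G_{n-1}(x_t,\xi)$ over $B_n:=\lceil4^{N-n}2^{(N-n)/(2p)}\rceil$ fresh contexts.
2. Let $\widehat G_t$ be the sum of these averages, and set $x_{t+1}=x_t-\widehat G_t/L_F$.

Output a uniformly random element of $x_1,\dots,x_K$.

## 3 Complexity Analysis

The following lemma quantifies how much noise cancels across a kink.

**Lemma 3.1.** *Under Assumption 2.1, $\mathbb E_{\eta|\xi}\nabla g=\nabla\bar g$, and for all $x,y,z,\xi$,*
$$\mathbb E_{\eta|\xi}\|\nabla g(x,z;\eta,\xi)-\nabla g(x,y;\eta,\xi)\|^2\le C\big(\|z-y\|^2+\min\{\sqrt d\,\|z-y\|,1\}\big).$$

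**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\epsilon\in(0,1)$. For suitable $K=\Theta(\epsilon^{-2})$ and $2^N=\Theta(\epsilon^{-1})$, Algorithm 2 has an $\epsilon$-stationary output. It has memory one and uses $\mathcal O(\mathcal N_p(d,\epsilon))$ samples and oracle calls.*

The next theorem shows that the dependence on both $d$ and $\epsilon$ is optimal.

**Theorem 3.2.** *For each $p$ there are $\ell_0,c,\epsilon_0>0$ with the following property. Given $\epsilon\le\epsilon_0$ and integers $d,Q\ge1$, there is a dimension $d_x=\mathcal O(\epsilon^{-8}\log(3Q))$ in which the following holds. Suppose that a randomized algorithm*

- *has memory at most $c\min\{d,\epsilon^{-2/p}\}\epsilon^{-2}$,*
- *draws at most $c\,\mathcal N_p(d,\epsilon)$ conditional samples, and*
- *makes at most $Q$ oracle calls.*

*Then some instance satisfying Assumptions 2.1 and 2.2 with $\ell=\ell_0$ has*
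$$\mathbb P\big(\|\nabla F(\hat x)\|\ge2\epsilon\big)\ge3/4.\tag{3}$$
*The instance has one context, deterministic $f$ and $s$, and convex $h$. Every sample is $\frac12$-strongly convex in $y$. If $d=1$, then $g$ can be taken of the form (2).*

In Theorem 3.2 the kinks move with $x$. In high dimension this is unnecessary.

**Theorem 3.3.** *Let $p=1$. There are $\ell_0,c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $Q\ge1$, the following holds in some dimension $d_y=d_x+1=\mathcal O(\epsilon^{-8}\log(3Q))$. Suppose that a randomized algorithm has memory at most $c\epsilon^{-4}$, draws at most $c\epsilon^{-6}$ conditional samples, and makes at most $Q$ calls. Then (3) holds on some one-context instance satisfying Assumptions 2.1 and 2.2 with $\ell=\ell_0$, in which $f$ depends only on $y$ and*
$$g(x,y;\eta)=h(y;\eta)+\tfrac12\|y-(0,x)\|^2.$$
*Every sample is $\frac12$-strongly convex in $y$.*

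**Remark 3.1.** For $p=1$, the full Hessian of $\bar g$ is Lipschitz in both constructions. Averaging each sample over the auxiliary noise $\nu$ of Appendices A.5 and A.6 makes it $C^\infty$, without changing $\bar g$ or the proofs. The instances then satisfy every assumption of Anonymous (2027), except that the uniform Lipschitz bounds on $\nabla g$ and $\nabla^2g$ hold only after taking the expectation.

**Remark 3.2.** The lower bounds allow any reply determined by the sample functions in an arbitrarily small neighborhood of the query, including Hessians where they exist. In Theorem 3.2, a reply may even contain $g(x,y;\eta)$ and $\nabla g(x,y;\eta)$ for all $y$ at once. It therefore covers solving the empirical lower-level problem at the current $x$ with a batch of any size.

Expected budgets are also covered. If the expected numbers of samples and calls are at most one eighth of the stated budgets, truncation and Markov's inequality give $\mathbb E\|\nabla F(\hat x)\|^2\ge2\epsilon^2$.

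**Remark 3.3.** The lower bounds do not cover unlimited sample storage or the case $h=0$. The shift $r$ in Theorem 3.2 is uniformly Lipschitz, but its curvature grows as $\epsilon\to0$. We do not determine the complexity when $d$ is small and $r$ is uniformly smooth.

## A Proofs of Main Results

### A.1 Roadmap

Appendix A.2 proves the upper bound. The lower bounds share a chain of $T\asymp\epsilon^{-2}$ hidden directions (Appendix A.3). A sample is informative with probability $\pi$, and it then shows the current direction through signs of bias $\beta$. Traversing the chain costs about $T/(\pi\beta^2)$ samples (Appendix A.4). Appendices A.5 and A.6 embed this chain in lower-level losses with kinks.

### A.2 Proof of Theorem 3.1

*Proof of Lemma 3.1.* Fix $(x,\xi)$ and put $\phi_\eta(y):=h(y-r(x;\eta);\eta)+\frac\ell2\|y\|^2$. This function is convex, and its mean $\bar g-\bar s+\frac\ell2\|y\|^2$ is $3\ell$-smooth.

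For a coordinate vector $e$, the sum of one-sided derivatives $\phi_\eta'(y;e)+\phi_\eta'(y;-e)$ is nonnegative and has mean zero. Hence, at each fixed $y$, all partial derivatives of $\phi_\eta$ exist almost surely. By convexity $\phi_\eta$ is then differentiable there. Dominated convergence gives $\mathbb E\nabla g=\nabla\bar g$.

Convolve $\phi_\eta$ with a smooth compactly supported probability density. At each point the resulting Hessian satisfies $H\succeq0$ and $\mathbb EH\preceq3\ell I$. Since $\|Hv\|^2\le\operatorname{tr}(H)\,v^\top Hv$, Cauchy–Schwarz gives
$$\mathbb E\|Hv\|\le(\mathbb E\operatorname{tr}H)^{1/2}(\mathbb E\,v^\top Hv)^{1/2}\le3\ell\sqrt d\,\|v\|.$$
Integrate along the segment from $y$ to $z$ and shrink the mollifier. The mollified gradients of a convex function converge wherever it is differentiable. By Fatou's lemma, $\Delta:=\nabla h(z-r)-\nabla h(y-r)$ therefore satisfies $\mathbb E\|\Delta\|\le4\ell\sqrt d\,\|z-y\|$.

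As $\|\Delta\|\le2\ell$, we obtain $\mathbb E\|\Delta\|^2\le8\ell^2\min\{\sqrt d\,\|z-y\|,1\}$. The increment of $\nabla g$ has norm at most $\ell\|z-y\|+(1+\ell)\|\Delta\|$, which proves the claim. ∎

For $\|v\|\le\ell^2$, Taylor's theorem, Lemma 3.1 and $\sum_jc_j=0$ now give
$$\|\mathbb E\mathcal D-D_y\nabla\bar g(x,y;\xi)v\|\le C\delta^p,\qquad \mathbb E\|\mathcal D\|^2\le C\sigma^2(\delta).\tag{4}$$

**Lemma A.1.** *Let the minimizer $w^\star$ of a differentiable $\ell^{-1}$-strongly convex function lie in a ball. Run projected stochastic gradient descent on this ball with steps $2\ell/(t+2)$. If the gradient estimates have conditional bias at most $b$ and conditional second moment at most $V$, then $\mathbb E\|w_M-w^\star\|^2\le\ell^2b^2+4\ell^2V/M$.*

*Proof.* Let $e_t:=\mathbb E\|w_t-w^\star\|^2$ and $\tau:=2\ell/(t+2)$. Strong convexity and Young's inequality give $e_{t+1}\le(1-\tau/\ell)e_t+\tau\ell b^2+\tau^2V$. Thus
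$$(t+1)(t+2)e_{t+1}\le t(t+1)e_t+2\ell^2b^2(t+1)+4\ell^2V.$$
Sum over $t<M$. ∎

*Proof of Theorem 3.1.* Put $\Psi_\xi(x,y):=\nabla_1\bar f-\nabla^2_{12}\bar g\,[\nabla^2_{22}\bar g]^{-1}\nabla_2\bar f$. Each factor is bounded and Lipschitz, so $\Psi_\xi$ is too. By the implicit function theorem, $y^\star$ is $\ell^2$-Lipschitz in $x$ and $\nabla F(x)=\mathbb E_\xi\Psi_\xi(x,y^\star)$. Hence $F$ is $\mathcal O(1)$-smooth.

Apply Lemma A.1 to step 2 of Algorithm 1, with $b=0$ and $V=C$. It gives $\mathbb E\|y-y^\star\|^2\le C4^{-n}$.

Given $y$, step 3 minimizes a quadratic whose minimizer is $v^\circ=-[\nabla^2_{22}\bar g]^{-1}\nabla_2\bar f$, evaluated at $(x,y)$. Since $\|v^\circ\|\le\ell^2$, Lemma A.1 and (4) give $\mathbb E\|v-v^\circ\|^2\le C4^{-n}$.

By (4), step 4 adds squared bias and variance at most $C4^{-n}$. Therefore
$$\mathbb E\|G_n(x,\xi)-\Psi_\xi(x,y^\star)\|^2\le C4^{-n}.$$
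It follows that $\mathbb E\|G_n-G_{n-1}\|^2\le C4^{-n}$ for all $n\ge0$. The expectations of the level differences telescope, and the levels are independent, so
$$\mathbb E\|\widehat G_t-\nabla F(x_t)\|^2\le C4^{-N}+C\sum_{n=0}^N\frac{4^{-n}}{B_n}\le C4^{-N}.$$
Since $\sigma^2(\delta_n)\le2^{-(N-n)/p}\sigma^2(\delta_N)$, one outer iteration costs
$$C\sum_{n=0}^NB_nM_n\le C4^N\sigma^2(\delta_N).$$

Smoothness gives
$$2L_F\big(F(x_{t+1})-F(x_t)\big)\le-\|\nabla F(x_t)\|^2+\|\widehat G_t-\nabla F(x_t)\|^2.$$
Summing yields $\mathbb E\|\nabla F(\hat x)\|^2\le2L_F\ell/K+C4^{-N}$. This is at most $\epsilon^2$ for suitable $K$ and $N$ of the stated orders. The total cost is $CK4^N\sigma^2(\delta_N)=\mathcal O(\mathcal N_p)$. ∎

### A.3 The Chain

Let $u_1,\dots,u_T\in\mathbb R^k$ be unit vectors, and let $\rho(v):=v/\sqrt{1+\|v\|^2}$. For $X=(X_1,\dots,X_T)\in\mathbb R^{kT}$, put
$$w_i:=\sqrt{1+\|X_i\|^2},\qquad t_i:=\langle u_i,\rho(X_i)\rangle\in(-1,1).$$
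The derivatives of $\rho$ and $w_i$ of orders one to three are bounded independently of $k$.

Fix a nonincreasing $C^\infty$ function $\Gamma$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\Gamma_j(t):=\Gamma(10t-j)$ and $\psi(t):=\int_0^t(1-\Gamma_1)$. Thus $\psi=0$ below $0.1$, and $\psi'=1$ above $0.2$. For constants $\gamma,\kappa,L$ chosen below, define

$$A_i:=\sum_{j<i}\Gamma_4(t_j)^2,$$

$$\omega_i:=\Gamma_2(t_i)\Gamma_2(A_i)\Gamma_2(w_i/L),\qquad \tilde\omega_i:=\Gamma_3(t_i)\Gamma_3(A_i)\Gamma_3(w_i/L),$$

$$P:=\sum_i\big(\gamma w_i-\psi(t_i)\big),\qquad W:=\sum_i\omega_it_i,\qquad\Phi:=P-\kappa W.$$

The function $P$ rewards directions that have been found, and $W$ points toward the next one. Note that $\tilde\omega_i=1$ wherever $\omega_i\ne0$.

**Lemma A.2.** *There are absolute constants $\gamma,\kappa,L>0$ for which the following hold.*

*(a) The functions $\omega_i,\tilde\omega_i$ vanish outside the pairwise disjoint closed sets $\Omega_i:=\{t_i\le0.4,\ A_i\le0.4,\ w_i\le0.4L\}$. Their derivatives up to order three are bounded by $C$.*

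*(b) $\|\nabla P\|\le C\sqrt T$, $\|\nabla^2P\|\le C$ and $P(0)-\inf P\le T$.*

*(c) If $t_T<0.5$, then $\|\nabla\Phi(X)\|\ge\gamma/5$.*

*Proof.* (a) On $\Omega_i$ we have $\Gamma_4(t_i)=1$, so $A_j\ge1$ for $j>i$. This proves disjointness. Along a unit direction $v=(v_j)$, the first derivative of $A_i$ has absolute value at most $C\sum_{j<i}\Gamma_4(t_j)\|v_j\|\le C\sqrt{A_i}$. The second and third derivatives are bounded by $C\sum_j\|v_j\|^2\le C$. All three are thus bounded on $\Omega_i$, and the chain rule proves (a).

(b) This follows from the block structure of $P$ and from $0\le\psi(t_i)\le1$.

(c) Regard $W$ as a function of the variables $t_j,w_j$. Locally at most one summand is nonzero. Hence $|\partial W/\partial t_j|\le C_0$ and $|\partial W/\partial w_j|\le C_0/L$, with $C_0$ independent of $L$. Choose
$$\kappa:=\frac1{1+C_0},\qquad w_*:=\frac4{\sqrt\kappa},\qquad\gamma:=\frac8{w_*^3},\qquad L:=\max\Big\{5w_*,\frac{2C_0}\gamma\Big\}.$$

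Let $i$ be the first index with $t_i<0.5$, so that $A_i=0$. Dropping this index, the $i$-th block of $\nabla\Phi$ is
$$G=\gamma'\rho-\frac bw(u-t\rho),\qquad\gamma':=\gamma-\kappa\frac{\partial W}{\partial w_i},\qquad b:=\psi'(t)+\kappa\frac{\partial W}{\partial t_i}.$$
Here $\gamma'\ge\gamma/2$ and $|b|\le2$.

If $w\ge w_*$, then $w\ge4$ and
$$\langle G,\rho\rangle=\gamma'(1-w^{-2})-btw^{-3}\ge\tfrac{15}{32}\gamma-\tfrac14\gamma\ge\gamma/5.$$

If $w<w_*$, then $\gamma'=\gamma$ and $b\ge\kappa$. Indeed, for $t\ge0.2$ we have $b\ge1-\kappa C_0=\kappa$, while for $t<0.2$ we have $W=t_i$ locally. Since $\kappa/w_*=2\gamma$ and $t\in[-1,0.5]$,
$$-\langle G,u\rangle=\frac bw(1-t^2)-\gamma t\ge\gamma(2-2t^2-t)\ge\gamma.\qquad∎$$

### A.4 The Cost of Traversing the Chain

From now on $\epsilon$ is sufficiently small, and
$$\theta:=20\epsilon/\gamma,\qquad T:=\lfloor\theta^{-2}\rfloor,\qquad k:=\lceil\theta^{-6}\log(3Q)\rceil,\qquad d_x:=kT.$$
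Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm k^{-1/2}\}^k$.

Fix $\pi\in(0,1]$ and $\beta\in[\theta^2,\theta]$. Given $u$, a sample consists of the following independent parts:

- a flag $J\sim\mathrm{Bernoulli}(\pi)$, the sample being *active* if $J=1$;
- vectors $\zeta_1,\dots,\zeta_T\in\{\pm k^{-1/2}\}^k$ with independent coordinates and $\mathbb E\zeta_i=\beta u_i$;
- auxiliary variables whose law does not depend on $u$.

For fixed $u$ and a fixed vector $e$, Hoeffding's inequality gives
$$\mathbb P\big(|\beta^{-1}\langle\zeta_i,e\rangle-\langle u_i,e\rangle|>\tau\|e\|\big)\le2\exp\big(-\tau^2/(2\theta^2)\big).\tag{5}$$
Say that a random variable has *size* $a$ if its $L^j$-norm is at most $C_ja$ for every finite $j$. By (5), $\beta^{-1}\langle\zeta_i,e\rangle$ has size $\|e\|$.

In each construction, a query will determine a *chain point* $X\in\mathbb R^{kT}$. Call the query *$i$-regular* if
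$$t_j(X)<0.1\quad(j\ge i),\qquad\langle\zeta_j,\rho(\theta X_j)\rangle<\theta^2\quad(j>i),\tag{6}$$
where $\zeta$ belongs to the queried sample. Both constructions will have the following property.

**Locality.** The reply to an $i$-regular query is given by a fixed formula in the query, $u_1,\dots,u_{i-1}$, the flag, the auxiliary variables and, if $J=1$, the vectors $\zeta_1,\dots,\zeta_i$.

To verify it we will use one observation. Near an $i$-regular point, replacing each $t_j$ with $j\ge i$ by $0$ changes neither $P$ nor any $\omega_j,\tilde\omega_j$. Moreover, $\omega_j=\tilde\omega_j=0$ there for $j>i$.

**Lemma A.3.** *Assume locality and put $S:=\lfloor1/(800\beta^2)\rfloor$. Suppose that an algorithm has memory $S$, draws at most $ST/(8\pi)$ samples, and makes at most $Q$ calls. Then $t_T(\hat x/\theta)<0.1$ with probability at least $3/4$.*

*Proof.* Say that the run is in *stage* $i$ when the number of active samples drawn so far lies in $[(i-1)S,iS)$. Treat the output as a last query with chain point $\hat x/\theta$, subject only to the first condition in (6).

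Define an auxiliary run that answers every query of stage $i\le T$ by the formula for $i$-regular queries. The two runs coincide until a query is issued that is not regular for its stage. It suffices to bound the probability of such a query in the auxiliary run. Fix a query number and an index $j\le T$.

*First condition.* Consider the event that this query has stage at most $j$ and $t_j\ge0.1$. Earlier replies involve $u_j$ only through the vectors $\zeta_j$ of active samples queried during stage $j$. At most $S$ of these samples were held when the stage began, and fewer than $S$ were drawn afterwards.

Given $u_j$, the unread vectors $\zeta_j$ are i.i.d. and independent of the history. We may therefore assign them, in order of first use, from an i.i.d. list of length $2S$. Up to the end of stage $j$, the run is then a function of this list and of randomness independent of the list and of $u_j$.

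Let $\mathbb P_0$ be the law under which the list is instead uniform and independent of $u_j$. Under $\mathbb P_0$, the event has probability at most $e^{-k/200}$ by Hoeffding's inequality. The likelihood ratio is a product of $2Sk$ factors $1\pm\beta$, so its second moment under $\mathbb P_0$ is $(1+\beta^2)^{2Sk}$. By Cauchy–Schwarz, the true probability is at most
$$\exp(Sk\beta^2-k/400)\le e^{-k/800}.$$

*Second condition.* Before stage $j$, the auxiliary run uses neither $u_j$ nor any $\zeta_j$. Each $\zeta_j$ is marginally uniform. Hence a query of stage less than $j$ violates the second condition at index $j$ with probability at most $e^{-k\theta^4/2}$.

By a union bound, an irregular query occurs with probability at most
$$(Q+1)T\big(e^{-k/800}+e^{-k\theta^4/2}\big)\le1/8.$$
By Markov's inequality, the probability of drawing at least $ST$ active samples is also at most $1/8$. Outside these two events, the output is regular for a stage at most $T$. ∎

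Both constructions will also satisfy
$$\|\nabla F(x)-\theta\nabla\Phi(x/\theta)\|\le C\theta^2\big(1+\|\nabla\Phi(x/\theta)\|\big).\tag{7}$$
With Lemma A.2(c), this gives $\|\nabla F(x)\|\ge\theta\gamma/10=2\epsilon$ whenever $t_T(x/\theta)<0.5$. Lemma A.3 and averaging over $u$ then yield a fixed instance satisfying (3). For each construction it remains to check the assumptions, (7) and locality.

### A.5 Proof of Theorem 3.2

**The instance.** Put
$$\delta:=\theta^{1/p}\ge\theta,\qquad m:=\min\{d,\lfloor\delta^{-2}\rfloor\},\qquad\pi:=\sqrt m\,\delta,\qquad\beta:=\theta/\sqrt m.$$
The auxiliary variables are a standard Gaussian $\nu$, with density $\varphi$, and an independent vector $\alpha\in\mathbb R^d$. Here $\alpha_1=1$, the coordinates $\alpha_2,\dots,\alpha_m$ are independent uniform signs, and the others are zero.

Let $\Lambda(t):=\frac12\mathbb E|t-\nu|$. Then $\Lambda''=\varphi\le\frac12$, and every derivative of $\Lambda$ of positive order is bounded. Define
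$$\widehat W(X):=\beta^{-1}\sum_i\omega_i(X)\langle\zeta_i,\rho(X_i)\rangle,\qquad U:=\frac{\langle\alpha,y\rangle}\delta,\qquad Z:=\frac{\theta^2}\delta\widehat W(x/\theta),$$
and $H(y):=\delta^2\,\mathbb E\Lambda(U)$. The instance is

$$f(x,y):=\theta^2P(x/\theta)+\frac{\kappa\,y_1}{\varphi(0)},\qquad s(y):=\tfrac12\|y\|^2-H(y),$$

$$h(v;\eta):=\frac{J\,|\langle\alpha,v\rangle|}{2\sqrt m},\qquad r(x;\eta):=\frac{\delta(\nu-Z)}m\,\alpha.$$

The chain point of a query is $x/\theta$. Locality follows from the observation preceding Lemma A.3, and it holds for all $y$ simultaneously.

**The samples.** Since $\mathbb E\alpha\alpha^\top\preceq I$, we have $0\preceq\nabla^2H\preceq\frac12I$. Thus $s$ is $1$-smooth and $\frac12$-strongly convex. The function $h$ is convex and $\frac12$-Lipschitz. By Lemma A.2(a), $\|\nabla\widehat W\|\le C/\beta$, and so $\|Dr\|=\beta\|\nabla\widehat W\|\le C$. This proves Assumption 2.1(iii) and the strong convexity of the samples.

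**The expectation.** We have $h(y-r)=\frac{J\delta}{2\sqrt m}|U+Z-\nu|$. Since $\pi\delta/\sqrt m=\delta^2$,
$$\bar g=\tfrac12\|y\|^2+q,\qquad q(x,y):=\delta^2\,\mathbb E[\Lambda(U+Z)-\Lambda(U)].$$
We claim that
$$\|D_x^iD_y^jq\|\le C\theta^{2-i}\delta^{1-j}\qquad(0\le i\le3,\ 0\le j\le p+2).\tag{8}$$

Fix unit directions. Each derivative in a $y$-direction $v$ contributes a factor $\langle\alpha,v\rangle/\delta$, which has size $1/\delta$ by Khintchine's inequality. By (5) and Lemma A.2(a), a directional derivative of $Z$ of order $i'\in\{0,\dots,3\}$ has size $(\theta^2/\delta)\theta^{-i'}$.

For $i=0$, use $|\Lambda^{(j)}(U+Z)-\Lambda^{(j)}(U)|\le C|Z|$. For $i\ge1$, every term of the chain rule contains one or more derivatives of $Z$, of total order $i$. Since $\theta^2/\delta\le1$, Hölder's inequality gives (8) in both cases.

By (8), $\nabla^2q$ is bounded, and so is every third derivative involving $y$. For $p=1$, the derivative $D_x^3q$ is bounded too. Moreover,
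$$\|D_xD_y^{p+1}q\|\le C\theta\delta^{-p}=C,\qquad\|D_y^{p+2}q\|\le C\theta^2\delta^{-p-1}\le C.$$
This proves Assumption 2.1(ii).

The optimality condition $y^\star=-\nabla_2q(x,y^\star)$ gives $\|y^\star\|\le C\theta^2$. Hence Assumption 2.2 holds with $y^0=0$. Assumption 2.1(i) follows from this bound, Lemma A.2(b) and $\theta^2T\le1$.

**The hypergradient.** Let $e_1$ be the first coordinate vector. By (8), both $\nabla^2_{12}q$ and $\nabla^2_{22}q$ are $\mathcal O(\theta)$. Implicit differentiation gives
$$\nabla y_1^\star(x)=-\nabla^2_{12}q\,(I+\nabla^2_{22}q)^{-1}e_1=-\nabla^2_{12}q(x,0)e_1+\mathcal O(\theta^2).$$
Because $\alpha_1=1$ and $\mathbb E\widehat W=W$,
$$\nabla^2_{12}q(x,0)e_1=\theta\,\mathbb E\big[\varphi(Z)\nabla\widehat W(x/\theta)\big]=\theta\varphi(0)\nabla W(x/\theta)+\mathcal O(\theta^2).$$
For the last step, test against a fixed unit vector and apply Cauchy–Schwarz, noting that $\varphi(Z)-\varphi(0)$ has size $\theta$. This proves (7).

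Finally, $m\asymp\min\{d,\epsilon^{-2/p}\}$. The memory and sample budgets of Lemma A.3 are therefore
$$S\asymp m\epsilon^{-2},\qquad\frac{ST}{8\pi}\asymp\frac{\sqrt m}{\theta^4\delta}\asymp\mathcal N_p(d,\epsilon).$$

**The newsvendor.** Let $d=1$, so that $\pi=\delta$. Use the loss (2), with the above $r$ on active samples. On inactive samples, let $r$ be an auxiliary variable with density $b\mapsto(\varphi(b)-\varphi(b/\delta))/(1-\delta)$.

The inactive samples contribute $\Lambda(y)-H(y)$ to the expectation, so $\bar g=\frac12y^2+\Lambda(y)+q$. Since $\Lambda'(0)=0$, we still have $y^\star=\mathcal O(\theta^2)$. The lower-level Hessian at $y^\star$ is now $1+\varphi(0)+\mathcal O(\theta)$. Multiplying the coefficient of $y_1$ in $f$ by $1+\varphi(0)$ restores (7), and the rest of the proof is unchanged. ∎

### A.6 Proof of Theorem 3.3

The chain now lies in the lower-level variable. Multiplying by the cutoffs $\omega_i$, as above, would destroy convexity. We instead subtract cutoffs inside a maximum.

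**The instance.** Write $y=(y_0,y')$ with $y_0\in\mathbb R$ and $y'=(y_1,\dots,y_T)\in\mathbb R^{kT}$. The chain point of a query is $Y:=y'/\theta$. Take $\pi:=1$ and $\beta:=\theta^2$.

The auxiliary variables $\nu_1,\dots,\nu_T$ are i.i.d. with a fixed $C^\infty$ density $\varphi$ supported in $[-1,1]$, where $\varphi(0)=1$. In this subsection $\Lambda(t):=\mathbb E(t-\nu_1)_+$, so that $\Lambda''=\varphi$ and $\Lambda=0$ on $(-\infty,-1]$. Define

$$\chi_i(y):=-4\big(1-\tilde\omega_i(Y)\big)+\frac{\omega_i(Y)}{w_i(Y)}\sin\frac{y_0}\theta,\qquad z_i(y):=\theta^{-2}\langle\zeta_i,\rho(y_i)\rangle,$$

$$h_0(y;\eta):=\theta^2\max\Big\{0,\ \max_i(\chi_i+z_i-\nu_i)\Big\}-\theta^2\sum_i\Lambda(\chi_i).$$

By Lemma A.2(a), $\|D^j\chi_i\|\le C\theta^{-j}$ for $j\le3$, and $\chi_i=-4$ when $Y\notin\Omega_i$. Each function $\theta^2(\chi_i+z_i-\nu_i)$ is thus $C$-Lipschitz and $C$-smooth. So is $\theta^2\sum_i\Lambda(\chi_i)$, in which at most one term is locally nonzero. Consequently $h_0$ is $C$-Lipschitz and $C$-weakly convex.

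Fix a constant $\lambda\in(0,1]$ such that $h:=\lambda h_0$ is $\frac12$-weakly convex, and set
$$g(x,y;\eta):=h(y;\eta)+\tfrac12\|y-(0,x)\|^2,\qquad f(y):=\theta^2P(y'/\theta)+\kappa y_0/\lambda.$$
The samples are $\frac12$-strongly convex, and Assumption 2.1(iii) holds with $r=0$.

Near an $i$-regular query, each $j>i$ has $\chi_j=-4$ and $z_j<1$. These indices drop out of both the maximum and the sum, which proves locality.

**The expectation.** Let $\bar h_0:=\mathbb Eh_0$. We claim that
$$\|D^j\bar h_0\|\le C\theta^{3-j}\quad(j=1,2,3),\qquad\nabla_{y'}\partial_{y_0}\bar h_0(0,y')=\theta\nabla W(Y)+\mathcal O(\theta^2).\tag{9}$$

First average over $\nu$. The function $\Xi(v):=\mathbb E\max\{0,\max_i(v_i-\nu_i)\}$ is the convolution of a $1$-Lipschitz function with a smooth product density. Its partial derivatives of orders one to three are therefore bounded by $C$. For every $\zeta$, the derivatives of $y\mapsto\Xi(\chi+z)$ of these orders are thus bounded by a fixed power of $1/\theta$. The same is true of each $\Lambda(\chi_i+z_i)$.

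Fix $y$. By (5), all $z_j(y)$ are at most $2$, except on an event of probability at most $2T\exp(-1/(2\theta^2))$. This event contributes $\mathcal O(\theta^2)$ to each of the derivatives above. Outside it, every index $j$ with $Y\notin\Omega_j$ drops out of the maximum in a neighborhood of $y$.

If $Y$ lies in no $\Omega_i$, then $\nabla W(Y)=0$ and (9) follows. Suppose that $Y\in\Omega_i$. Up to $\mathcal O(\theta^2)$, the first three derivatives of $\bar h_0$ at $y$ are then those of
$$\theta^2\,\mathbb E[\Lambda(\chi_i+z_i)-\Lambda(\chi_i)]=\theta^2\Lambda'(\chi_i)\,\mathbb Ez_i+\theta^2\,\mathbb E\Big[z_i^2\int_0^1(1-\tau)\varphi(\chi_i+\tau z_i)\,d\tau\Big].\tag{10}$$

On $\Omega_i$ we have $\|y_i\|\le L\theta$. By (5), $z_i$ has size $\theta$, and its directional derivatives of orders one to three have size $1$. Hence the $j$-th derivatives of the two terms on the right of (10) are $\mathcal O(\theta^{3-j})$ and $\mathcal O(\theta^{4-j})$, respectively. This proves the first part of (9).

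At $y_0=0$ we have $\chi_i=0$ wherever $\omega_i\ne0$. Also, $\mathbb Ez_i=\theta w_it_i(1+\|y_i\|^2)^{-1/2}$. The $y_0$-derivative of the first term in (10), at $y_0=0$, therefore equals
$$\theta^2\,\omega_i(Y)\,t_i(Y)\,(1+\|y_i\|^2)^{-1/2}.$$
Its gradient in $y'$ is $\theta\nabla W(Y)+\mathcal O(\theta^3)$. This completes the proof of (9).

**The hypergradient.** The bounds (9) give Assumption 2.1(ii) with $p=1$. They also give
$$y^\star=(0,x)-\lambda\nabla\bar h_0(y^\star)=(0,x)+\mathcal O(\theta^2).$$
Thus Assumption 2.2 holds with $y^0=(0,x)$, and Assumption 2.1(i) follows from Lemma A.2(b).

The hypergradient is the $y'$-block of $(I+\lambda\nabla^2\bar h_0(y^\star))^{-1}\nabla f(y^\star)$. Expand the inverse, using $\|\nabla^2\bar h_0\|\le C\theta$ and $\|\nabla f\|\le C$, and replace $y^\star$ by $(0,x)$. With $X=x/\theta$, (9) gives
$$\nabla F(x)=\theta\nabla P(X)-\kappa\theta\nabla W(X)+\mathcal O\big(\theta^2(1+\|\nabla P(X)\|)\big).$$
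Since $\|\nabla P\|\le\|\nabla\Phi\|+C$, this is (7). The budgets of Lemma A.3 are $S\asymp\epsilon^{-4}$ and $ST/(8\pi)\asymp\epsilon^{-6}$. ∎
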